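# A Newton-Type Method for Semidefinite Programming and Short Arithmetic Certificates for Second-Order Cone Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract** A stabilized Newton's method is given for semidefinite programs with a convex quadratic objective and affine constraints. Suppose that two complementary positive definite principal submatrices of a primal-dual solution are known to a fixed relative accuracy. Then the total number of Newton steps is polynomial in the dimension and in the double logarithms of the scaled solution size and the inverse accuracy. No nondegeneracy is needed. For strictly feasible systems with integer data and blocks of order two, a reformulation reduces the required information to polynomially many bits, although we do not show how to find these bits. It follows that every strictly feasible second-order cone system with integer data has a solution computed by an arithmetic circuit of polynomial size. Exact second-order cone feasibility, with no regularity assumption, belongs to $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$, and it belongs to NP if and only if PosSLP does. Its mixed-binary version is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete.

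**Key words** semidefinite programming, second-order cone programming, Newton-type method, exact feasibility, PosSLP

Let $\mathbb S$ be the space of symmetric matrices of order $n$ with a prescribed block-diagonal pattern, a single block being allowed, and let $N=\dim\mathbb S$. Our subject is the semidefinite program (SDP)

$$\min_{X\in\mathbb S} f(X)\quad\text{s.t.}\quad g(X)=0,\ X\succeq0, \tag{1}$$

where $f$ is convex quadratic or linear and $g$ is affine. Its KKT conditions are

$$(X,S)\in\mathcal M,\qquad X\succeq0,\qquad S\succeq0,\qquad XS=0, \tag{2}$$

where $\mathcal M=\{(X,S)\in\mathbb S^2: g(X)=0,\ S-Df(X)\in\operatorname{span}\{Dg_r\}\}$. We use only two properties of this affine space:

$$\dim\mathcal M=N,\qquad \langle X-X',S-S'\rangle\ge0\quad\text{for all }(X,S),(X',S')\in\mathcal M. \tag{3}$$

Here $\langle\cdot,\cdot\rangle$ is the trace inner product. We write $\|\cdot\|$ for the Frobenius norm of a matrix or a tuple of matrices, and $M$ for the linear space parallel to $\mathcal M$.

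Li and Sun [1] apply a nonsmooth Newton's method to the KKT system of a nonlinear SDP. In the convex case they obtain local quadratic convergence when two particular Newton matrices are nonsingular; see also [2] for linear SDP. Weaker regularity conditions suffice for the methods of [3, 4], and superlinear interior-point methods without strict complementarity are studied in [5].

Such results describe the final phase of an iteration. They give no polynomial bound on the work needed to reach that phase, and this matters when an exact answer is wanted. Khachiyan's constraints $y_1\ge2$, $y_{i+1}\ge y_i^2$ use only blocks of order two, yet they force doubly exponential numbers. Step bounds proportional to the logarithm of the solution size, or of the inverse accuracy, are then exponential.

Ramana [6] placed exact SDP feasibility in NP and coNP over the real numbers, where a certificate may contain arbitrary reals. Porkolab and Khachiyan [7] obtained polynomial time when the number of variables or the matrix order is fixed. Pataki and Touzov [8] study whether exponentially long solutions can be described in polynomial space, and [9] certifies degenerate instances by solving polynomial systems.

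The known lower bound involves *straight-line programs* (SLPs), which build integers from $0$ and $1$ by $+,-,\times$. The problem PosSLP asks whether the output of a given SLP is positive [10]. Tarasov and Vyalyi [11] reduced it to SDP feasibility. In the other direction, Newton's method reduces some special problems to PosSLP, such as sums of square roots [10] and extinction probabilities of branching processes [12].

This paper proves a nondeterministic converse of the Tarasov–Vyalyi reduction for all systems with blocks of order two, that is, for all of second-order cone programming. We know of no earlier bound of this kind when both the number of variables and the number of cones grow. Section 1 presents the method, Section 2 bounds its total number of steps, and Section 3 derives the complexity results.

Two ideas are borrowed. The stabilizing terms come from stabilized SQP [13, 14]. The idea that a solution path has few difficult scales, with fast progress between them, is due in linear programming to Vavasis and Ye [15] and to Monteiro and Tsuchiya [16].

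## 1 Stabilized Newton's Method

Fix a partition $\{1,\dots,n\}=\alpha\cup\gamma$, and write matrices with the indices of $\alpha$ first. Put $I_\alpha=\operatorname{Diag}(I,0)$ and $I_\gamma=\operatorname{Diag}(0,I)$.

The unknown is a triple $w=(A,B,K)$ whose components range over the $\alpha\alpha$, $\gamma\gamma$ and $\gamma\alpha$ submatrices of elements of $\mathbb S$. Thus $w$ has $N$ coordinates. Let $\nu\le N$ be the number of coordinates of $(A,B)$. For $\rho\ge0$ define

$$\Gamma_\rho(w)=\left(\begin{pmatrix}A&AK^{\mathrm T}\\ KA&KAK^{\mathrm T}+\rho(I-B)\end{pmatrix},\ \begin{pmatrix}K^{\mathrm T}BK+\rho(I-A)&-K^{\mathrm T}B\\ -BK&B\end{pmatrix}\right). \tag{4}$$

If $A,B\succeq0$, then $\Gamma_0(w)$ is a complementary pair of positive semidefinite matrices. Throughout the paper,

$$\delta=10^{-7},\qquad \eta=10^{-5}.$$

**Assumption 1** System (2) has a solution $(X^*,S^*)$ such that $A^*=X^*_{\alpha\alpha}$ and $B^*=S^*_{\gamma\gamma}$ satisfy $\|(A^*-I,B^*-I)\|\le\delta$.

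Since $X^*S^*=0$, the ranks of $X^*$ and $S^*$ are then $|\alpha|$ and $|\gamma|$. Hence

$$(X^*,S^*)=\Gamma_0(w^*),\qquad w^*=(A^*,B^*,K^*),\qquad K^*=X^*_{\gamma\alpha}(A^*)^{-1}.$$

Every strictly complementary solution has a partition with $A^*,B^*\succ0$. If these two matrices are known to a small fixed relative accuracy, a congruence $X\mapsto DXD^{\mathrm T}$, $S\mapsto D^{-\mathrm T}SD^{-1}$ with $D=\operatorname{Diag}(D_\alpha,D_\gamma)$ produces Assumption 1 and preserves (3). No approximation of $K^*$ is required, and the solution need not be isolated.

For $\rho>0$, the *Newton step* at $w$ is the solution $\Delta=(a,b,k)$ of the linear system

$$\Gamma_\rho(w)+\Gamma_\rho'(w)\Delta\in\mathcal M. \tag{5}$$

We measure it by

$$\|\Delta\|_\rho^2=\|a\|^2+\|b\|^2+\|k\|^2/\rho .$$

To compare (5) with [1], take $K=0$ and $A,B$ positive diagonal. For $\rho=0$, the increments in (5) satisfy $\Delta X=T(\Delta X-\Delta S)$, where $T$ is the derivative of the semidefinite projection at $\operatorname{Diag}(A,-B)$. This is the Newton equation of [1]. A positive $\rho$ changes the entries $1$ and $0$ of that tensor into $1/(1+\rho)$ and $\rho/(1+\rho)$.

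The map (4) has an exact symmetry. For a matrix $\bar K$ of the same pattern as $K$ and a number $r>0$, let

$$V=\begin{pmatrix}I&0\\ \bar K&rI\end{pmatrix},\qquad \mathcal C(X,S)=(VXV^{\mathrm T},\ r^2V^{-\mathrm T}SV^{-1}).$$

Direct multiplication gives

$$\Gamma_{r^2\rho}(A,B,\bar K+rK)=\mathcal C\,\Gamma_\rho(A,B,K). \tag{6}$$

The map $\mathcal C$ preserves $\mathbb S^2$, definiteness, and the submatrices $X_{\alpha\alpha}$ and $S_{\gamma\gamma}$. It multiplies $\langle X,S\rangle$ by $r^2$ and sends $(I_\gamma,I_\alpha)$ to $r^2(I_\gamma,I_\alpha)$.

To *normalize at* $(\bar K,r)$ means to replace $\mathcal M$, $K$, $\rho$ by $\mathcal C^{-1}\mathcal M$, $(K-\bar K)/r$, $\rho/r^2$. By (6), this preserves (3), Assumption 1, the Newton iteration and distances in $\|\cdot\|_\rho$. Normalization is used only in the proofs.

**Proposition 1** If $\rho>0$ and $\frac12I\preceq A,B\preceq2I$, then (5) has a unique solution. Moreover, if $\Pi$ is the orthogonal projector onto $M^\perp$, then

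$$\|\Delta\|\le12\,\|\Pi\,\Gamma_1'(A,B,0)\Delta\|\quad\text{for all }\Delta. \tag{7}$$

**Proof** After normalizing at $(K,\sqrt\rho)$, the first statement follows from (7), because $\dim M^\perp=N$. Let

$$\xi=(X',S')=\Gamma_1'(A,B,0)\Delta=\left(\begin{pmatrix}a&Ak^{\mathrm T}\\ kA&-b\end{pmatrix},\begin{pmatrix}-a&-k^{\mathrm T}B\\ -Bk&b\end{pmatrix}\right).$$

Then $\|\xi\|\le4\|\Delta\|$. Since

$$\langle kA,Bk\rangle=\|B^{1/2}kA^{1/2}\|^2\ge\tfrac14\|k\|^2, \tag{8}$$

we have

$$\langle X',S'\rangle=-\|a\|^2-\|b\|^2-2\langle kA,Bk\rangle\le-\tfrac12\|\Delta\|^2 .$$

On the other hand, $\xi-\Pi\xi\in M$, so (3) gives

$$\langle X',S'\rangle\ge-\|\xi-\Pi\xi\|\,\|\Pi\xi\|-\tfrac12\|\Pi\xi\|^2\ge-\tfrac32\|\xi\|\,\|\Pi\xi\|\ge-6\|\Delta\|\,\|\Pi\xi\|.$$

The two estimates yield (7). □

For an integer $t$, we say that $K$ is *accepted at level* $t$ if the Newton step at $(I,I,K)$ with $\rho=4^{-t}$ satisfies $\|\Delta\|_\rho^2\le\eta^2$. Testing this requires one linear system.

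**Algorithm 1** Stabilized Newton's Method

(S.0) Given an integer $p\ge1$, set $\ell:=2^p$, $t:=-\ell$ and $K:=0$.

(S.1) If $t=\ell$, solve (5) at $(I,I,K)$ with $\rho=4^{-\ell}$. Return $K$ and the left-hand side $(X,S)$ of (5), and stop.

(S.2) Starting from $(I,I,K)$, take $p+5$ Newton steps with $\rho=4^{-t}$. Replace $K$ by the third component of the last iterate.

(S.3) Among $h=1,2,4,\dots$ with $h\le\ell-t$, find the largest for which $K$ is accepted at level $t+h$. Set $t:=t+h$ and go to (S.1).

The algorithm uses only the four arithmetic operations and comparisons.

## 2 Convergence Analysis

Assumption 1 holds throughout this section. The stabilizing terms displace $K^*$ by at most a multiple of $\sqrt\rho$. The main point is that the displacement is much smaller unless $\rho$ is near one of at most $\nu$ exceptional values.

**Lemma 1** There is a set $\Sigma$ of at most $\nu$ positive numbers with the following property. Put

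$$\theta(\rho)=\max_{\sigma\in\Sigma}\min\{\sigma/\rho,\ \rho/\sigma\},$$

with $\theta=0$ if $\Sigma$ is empty. For every $\rho>0$, the Newton step $(a,b,k)$ at $w^*$ satisfies $\|k\|\le3\delta\sqrt{\rho\,\theta(\rho)}$.

**Proof** Normalize at $(K^*,1)$, so that $K^*=0$. Let $\mathcal R$ be the linear space of all pairs $(v,\zeta)$, with $v=(a,b)$ and $\zeta=(\zeta_1,\zeta_2)$, for which some $k$ satisfies

$$\left(\begin{pmatrix}a&A^*k^{\mathrm T}\\ kA^*&\zeta_2\end{pmatrix},\begin{pmatrix}\zeta_1&-k^{\mathrm T}B^*\\ -B^*k&b\end{pmatrix}\right)\in M. \tag{9}$$

This space does not depend on $\rho$. By (3) and (8), relation (9) implies

$$\tfrac12\|k\|^2\le\langle v,\zeta\rangle. \tag{10}$$

So $\langle v,\zeta\rangle$ is a positive semidefinite quadratic form on $\mathcal R$. In particular, $\mathcal R$ meets the subspace $\{\zeta=-v\}$ only at the origin, and hence $\dim\mathcal R\le\nu$.

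Diagonalize the forms $\|v\|^2$ and $\|\zeta\|^2$ simultaneously on $\mathcal R$, which is possible because their sum is positive definite. This gives a basis $(v^i,\zeta^i)$ in which the $v^i$ are mutually orthogonal and so are the $\zeta^i$. Put $\sigma_i=\|\zeta^i\|/\|v^i\|\in[0,\infty]$, and let $\Sigma$ consist of the finite positive values.

Now fix $\rho$ and write $\theta=\theta(\rho)$. Subtracting $\Gamma_0(w^*)\in\mathcal M$ from (5) shows that the Newton step at $w^*$ satisfies (9) with

$$v+\zeta/\rho=(I-A^*,\,I-B^*).$$

Since $\langle v,\zeta\rangle\ge0$, it follows that $\|v\|\le\delta$ and $\|\zeta\|\le\rho\delta$.

Split $(v,\zeta)=(v',\zeta')+(v'',\zeta'')$, using the basis vectors with $\sigma_i\le\rho$ for the first part and the others for the second. Orthogonality and the definition of $\theta$ give

$$\|v'\|\le\delta,\qquad \|\zeta'\|\le\theta\rho\delta,\qquad \|\zeta''\|\le\rho\delta,\qquad \|v''\|\le\theta\delta .$$

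Because the form is positive semidefinite on $\mathcal R$,

$$\langle v,\zeta\rangle\le2\langle v',\zeta'\rangle+2\langle v'',\zeta''\rangle\le4\theta\rho\delta^2 .$$

By (10), $\|k\|^2\le8\theta\rho\delta^2$. □

The next lemma transfers this estimate to the nonlinear equation. It also gives a convergence radius that is independent of $\rho$ and of the data.

**Lemma 2** For each $\rho>0$ there is $w_\rho=(A_\rho,B_\rho,K_\rho)$ with $\Gamma_\rho(w_\rho)\in\mathcal M$ and

$$\|w_\rho-w^*\|_\rho\le24\delta,\qquad \|K_\rho-K^*\|\le6\delta\sqrt{\rho\,\theta(\rho)}. \tag{11}$$

If $\|w^0-w^*\|_\rho\le10^{-3}$, then the Newton iterates from $w^0$ are well defined and

$$\|w^j-w_\rho\|_\rho\le2^{1-2^j}\|w^0-w_\rho\|_\rho. \tag{12}$$

**Proof** Normalize at $(K^*,\sqrt\rho)$. The equation becomes

$$F(w):=\Pi\big(\Gamma_1(w)-\Gamma_0(w^*)\big)=0,$$

and (5) is Newton's equation for $F$. We have $\|F(w^*)\|\le\delta$. By Proposition 1, $J=F'(w^*)$ has an inverse of operator norm at most $12$.

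On the unit ball about $w^*$, the spectral norms of $A$ and $B$ are at most $3$, and $\|K\|\le1$. There the second derivatives of $KA$ and $BK$ have norm at most $1$, and those of $KAK^{\mathrm T}$ and $K^{\mathrm T}BK$ have norm at most $8$. Thus $F'$ is Lipschitz on this ball with constant $\sqrt{4+128}<12$.

On the ball of radius $3\cdot10^{-3}$ about $w^*$, the operator $I-J^{-1}F'(w)$ therefore has norm at most $\frac12$, and $F'(w)^{-1}$ has norm at most $24$. The map $w\mapsto w-J^{-1}F(w)$ is a $\frac12$-contraction there and moves $w^*$ by at most $12\delta$. So it has a fixed point $w_\rho$ within $24\delta$ of $w^*$.

If $\|w-w_\rho\|\le2\cdot10^{-3}$, the Newton successor $w^+$ of $w$ satisfies

$$\|w^+-w_\rho\|\le144\,\|w-w_\rho\|^2 .$$

Since $144\cdot2\cdot10^{-3}<\frac12$, induction gives (12).

It remains to bound $K_\rho$. Put $\Delta=w_\rho-w^*=(a,b,k)$. As $K^*=0$, the remainder $\Gamma_1(w_\rho)-\Gamma_1(w^*)-\Gamma_1'(w^*)\Delta$ consists of the blocks $ka$ and $-bk$, their transposes, and the blocks $kA_\rho k^{\mathrm T}$ and $k^{\mathrm T}B_\rho k$. Its norm is at most $3\|k\|\,\|\Delta\|$.

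Let $\hat\Delta=(\hat a,\hat b,\hat k)=-J^{-1}F(w^*)$ be the Newton step at $w^*$. Then

$$\|\Delta-\hat\Delta\|\le36\|k\|\,\|\Delta\|\le\tfrac12\|k\| ,$$

so $\|k\|\le2\|\hat k\|$. Undoing the normalization and applying Lemma 1 proves the second bound in (11). □

We now show that the acceptance test reliably detects whether $K$ is close to $K^*$.

**Lemma 3** Let $\rho=4^{-t}$.

(a) If $\|K-K^*\|\le14\delta\,2^{-t}$, then $K$ is accepted at level $t$.

(b) If $K$ is accepted at level $t$, then $\|K-K^*\|\le33\eta\,2^{-t}$. Moreover, the left-hand side $(X,S)$ of (5) at $(I,I,K)$ satisfies

$$X+\rho I_\gamma\succ0,\qquad S+\rho I_\alpha\succ0,\qquad |\langle X,S\rangle|\le\sqrt n\,\rho,\qquad X_{\alpha\alpha}\succeq\tfrac12I. \tag{13}$$

**Proof** (a) The point $w^0=(I,I,K)$ satisfies $\|w^0-w^*\|_\rho\le15\delta$, so $\|w^0-w_\rho\|_\rho\le39\delta$. By (12), the first step has length at most $\frac32\cdot39\delta<\eta$.

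(b) Normalize at $(K,\sqrt\rho)$. Denote the step by $(a,b,k)$ and the normalized $K^*$ by $\kappa$. Then

$$X=I_\alpha+E,\qquad S=I_\gamma-E,\qquad E=\begin{pmatrix}a&k^{\mathrm T}\\ k&-b\end{pmatrix},\qquad \|E\|\le\sqrt2\,\eta .$$

Hence $X+I_\gamma=I+E\succ0$, $S+I_\alpha=I-E\succ0$ and $X_{\alpha\alpha}\succeq\frac12I$. Also

$$|\langle X,S\rangle|=\big|\operatorname{Tr}a+\operatorname{Tr}b+\|E\|^2\big|\le\sqrt n .$$

Undoing the normalization gives (13).

Put $a'=I+a-A^*$ and $b'=I+b-B^*$. Both have norm at most $2\eta$. Applying (3) to $(X,S)$ and $(X^*,S^*)$, and then using (8), we obtain

$$\begin{aligned}0&\le-\langle a',a+\kappa^{\mathrm T}B^*\kappa\rangle-\langle b',b+\kappa A^*\kappa^{\mathrm T}\rangle-2\langle k-\kappa A^*,k-B^*\kappa\rangle\\ &\le4\eta^2+8\eta\|\kappa\|^2+8\eta\|\kappa\|-\tfrac12\|\kappa\|^2 .\end{aligned}$$

As $8\eta\le\frac14$, this gives $\|\kappa\|^2\le16\eta^2+32\eta\|\kappa\|$. Therefore $\|\kappa\|\le33\eta$. □

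**Theorem 1** Suppose that Assumption 1 holds and that $\|K^*\|\le\delta\,2^{\ell}$, where $\ell=2^p$. Then Algorithm 1 is well defined and stops after solving $O(\nu p^2)$ linear systems of order $N$. The implied constant is absolute. The output satisfies $(X,S)\in\mathcal M$, the inequalities (13) with $\rho=4^{-\ell}$, and $\|K-K^*\|\le2^{-\ell}$.

**Proof** Let $d(t)\in[0,\infty]$ be the distance from $t$ to the set $\{-\log_4\sigma:\sigma\in\Sigma\}$. For $\rho=4^{-t}$ we have $\sqrt{\rho\,\theta(\rho)}=2^{-t-d(t)}$.

We show by induction that $K$ is accepted at level $t$ whenever (S.1) is reached. At the start this follows from Lemma 3(a).

Suppose that it holds for some $t<\ell$. By Lemma 3(b), the starting point of (S.2) is within $\delta+33\eta<10^{-3}$ of $w^*$ in $\|\cdot\|_\rho$. By (12), the new $K$ satisfies

$$\|K-K_\rho\|\le2^{-t-32\ell}\le\delta\,2^{-t-2\ell}.$$

Together with (11), this gives

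$$\|K-K^*\|\le6\delta\,2^{-t-d(t)}+\delta\,2^{-t-2\ell}\le13\delta\,2^{-t-h}$$

whenever $h\le\min\{d(t)+1,\ \ell-t\}$. By Lemma 3(a), every power of two in this range passes the test in (S.3). So (S.3) is well defined, the induction continues, and the chosen increment satisfies

$$h\ge\max\big\{1,\ \tfrac12\min\{d(t),\ \ell-t\}\big\}. \tag{14}$$

The points $-\log_4\sigma$ cut $[-\ell,\ell)$ into at most $\nu+1$ intervals $[\tau,\tau')$. For $t$ in such an interval, (14) gives

$$h\ge\max\big\{1,\ \tfrac12\min\{t-\tau,\ \tau'-t\}\big\}.$$

While $t$ is in the left half, $t-\tau$ is at least $1$ after one pass and grows by a factor of at least $\frac32$ in each pass. While $t$ is in the right half, $\tau'-t$ is at least halved in each pass, and the next pass leaves the interval once this distance is at most $1$.

Each interval has length at most $2^{p+1}$, so it takes $O(p)$ passes. Each pass solves $O(p)$ linear systems. This proves the count. The statements about the output follow from Lemma 3(b) at level $\ell$. □

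## 3 Complexity Analysis

We now consider systems

$$G_i(y)=\begin{pmatrix}a_i(y)&b_i(y)\\ b_i(y)&c_i(y)\end{pmatrix}\succeq0,\qquad i=1,\dots,q, \tag{15}$$

whose entries are affine in $y\in\mathbf R^m$. A solution is *strict* if all blocks are positive definite. Linear constraints are represented by diagonal blocks.

These are the second-order cone systems. Indeed, a block of (15) is positive semidefinite exactly when $\|(a_i-c_i,2b_i)\|_2\le a_i+c_i$. Conversely, $\|u\|_2\le t$ holds exactly when there are numbers $\omega_j$ with

$$\begin{pmatrix}t&u_j\\ u_j&\omega_j\end{pmatrix}\succeq0\ \text{ for all }j,\qquad \sum_j\omega_j\le t .$$

Both equivalences also hold with strict inequalities.

The next theorem removes Assumption 1. We embed (15) in a problem whose primal and dual solution blocks all have rank one. The matrices $A^*$ and $B^*$ are then diagonal, so a list of short floating-point numbers suffices to scale them.

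**Theorem 2** Let (15) have real coefficients, and let $R\ge2$ satisfy the following two conditions:

(i) some $\bar y$ has $G_i(\bar y)\succeq R^{-1}I$ for all $i$;

(ii) every solution of (15) has $G_i(y)\preceq RI$ for all $i$.

Put $Q=2qR$ and $\lambda=\log_2\log_2Q$. There is a string of $O(q(\log q+\lambda))$ bits from which, together with the coefficients, a fixed deterministic procedure computes a strict solution of (15). The procedure solves $O(q\lambda^2)$ Newton systems. Its total number of arithmetic operations and comparisons is polynomial in $m$, $q$ and $\lambda$.

**Proof** On the open set of strict solutions, define the Schur complements $s_i=c_i-b_i^2/a_i$ and the inverse barrier (see [17])

$$\varphi(y)=\sum_{i=1}^q\Big(\frac1{a_i(y)}+\frac1{s_i(y)}\Big).$$

By (i), $\varphi(\bar y)\le Q$. The tuples $(G_1(y),\dots,G_q(y))$ with $\varphi(y)\le Q$ form a closed set, which is bounded by (ii). Hence $\varphi$ has a minimizer $y^*$. Marking values at $y^*$ with a star, we have

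$$D\varphi(y^*)=0,\qquad Q^{-1}\le a_i^*,\ s_i^*\le Q,\qquad |b_i^*|\le Q. \tag{16}$$

Introduce variables $x_i,u_i,u_i'$, and let $X$ be the block-diagonal matrix with the $3q$ blocks

$$\begin{pmatrix}a_i(y)&b_i(y)\\ b_i(y)&c_i(y)-x_i\end{pmatrix},\qquad \begin{pmatrix}x_i&1\\ 1&u_i\end{pmatrix},\qquad \begin{pmatrix}a_i(y)&1\\ 1&u_i'\end{pmatrix}. \tag{17}$$

These matrices form an affine space, which Gaussian elimination writes as $\{g=0\}$. With $f(X)=\sum_i(u_i+u_i')$ we obtain a problem of the form (1). Let $\alpha$ contain the first index of each block and $\gamma$ the second. Then $n=\nu=6q$.

Define $w^*$ by assigning to the three blocks in (17) the scalar triples

$$(A,B,K)=\Big(a_i^*,\ \frac1{(s_i^*)^{2}},\ \frac{b_i^*}{a_i^*}\Big),\qquad \Big(s_i^*,\ 1,\ \frac1{s_i^*}\Big),\qquad \Big(a_i^*,\ 1,\ \frac1{a_i^*}\Big).$$

Put $(X^*,S^*)=\Gamma_0(w^*)$. The matrix $X^*$ has the form (17), with $y=y^*$, $x_i=s_i^*$, $u_i=1/s_i^*$ and $u_i'=1/a_i^*$.

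Consider any increment of the variables in (17), and let $ds_i$ and $d\varphi$ be the corresponding differentials at $y^*$. Then

$$\langle S^*,dX\rangle=\sum_i\Big(\frac{ds_i-dx_i}{(s_i^*)^2}+\frac{dx_i}{(s_i^*)^2}+du_i+\frac{da_i}{(a_i^*)^2}+du_i'\Big)=df-d\varphi=df .$$

So $S^*-Df$ is orthogonal to the directions of the affine space. Therefore $(X^*,S^*)$ solves (2).

Next we scale. The numbers $(X^*_{jj})^{-1/2}$ for $j\in\alpha$ and $(S^*_{jj})^{1/2}$ for $j\in\gamma$ lie in $[Q^{-1},Q]$. Approximate them, with relative error at most $\delta/(3n)$, by binary floating-point numbers $d_j$. Each $d_j$ needs $O(\log n)$ bits for its mantissa and $O(\lambda)$ bits for its exponent.

Let $D=\operatorname{Diag}(d_j)$. After the change $X\mapsto DXD$, $S\mapsto D^{-1}SD^{-1}$, Assumption 1 holds. By (16), the scaled matrix $D_\gamma K^*D_\alpha^{-1}$ has at most $3q$ nonzero entries, each of modulus at most $4Q^4$.

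Take the least $p$ for which $\ell=2^p$ satisfies $\delta\,2^\ell\ge12qQ^4$. Then $p=O(\lambda)$. The bit string consists of $p$ and the $d_j$. The procedure forms the $d_j$ by repeated squaring, runs Algorithm 1 on the scaled problem, undoes the scaling, and solves the linear equations (17) for the variables. Theorem 1 gives the stated operation counts.

Finally, $(2Q)^{-1}\le d_j\le2Q$. Hence (13), applied to the first two blocks of (17), gives

$$a_i(y)>0,\qquad s_i(y)>x_i-4Q^2\,4^{-\ell},\qquad x_i\ge\frac1{8Q^2}.$$

Since $4^\ell\ge32Q^4$, we get $s_i(y)>0$. Thus $G_i(y)\succ0$ for all $i$. □

To pass to integer data we use the following known bound (Basu and Roy [18]; see also [19]).

**Lemma 4** There is a polynomial $\pi$ with the following property. Suppose that a system of quadratic equations and strict or weak inequalities, with integer coefficients and binary length $L$, has a real solution. Then it has a solution of Euclidean norm less than $2^{2^{\pi(L)}}$.

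With a larger $\pi$, Lemma 4 applies to (15) and to its strict version, even when the coefficients are given by SLPs. It suffices to introduce one variable for each instruction and one for each matrix entry. Note also that $2^{2^{\pi(L)}}$ has an SLP of polynomial length.

Let SOCF be the problem of deciding whether (15), with integer coefficients written in binary, has a real solution.

**Theorem 3** Let the coefficients of (15) be integers, given in binary or by SLPs, and let $L$ be the input length.

(a) If (15) has a strict solution, then it has a rational strict solution whose numerators and positive common denominator are computed by an SLP of length polynomial in $L$.

(b) With no assumption on (15), both its feasibility and its infeasibility have certificates of polynomial length that can be verified in polynomial time with a PosSLP oracle. In particular,

$$\mathrm{SOCF}\in\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}.$$

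**Proof** (a) Apply Lemma 4 to the system $G_i(y)\succeq\varepsilon I$, $\varepsilon\omega=1$, $\varepsilon>0$. This gives a number $R_0=2^{2^{\mathrm{poly}(L)}}$ and a point $\bar y$ such that $G_i(\bar y)\succeq R_0^{-1}I$ and $|\bar y_j|\le R_0$. We may take $R_0$ to bound the coefficients as well.

Append the blocks $\operatorname{Diag}(2R_0-y_j,\ 2R_0+y_j)$ to (15). The enlarged system satisfies the hypotheses of Theorem 2 with $R=4(m+1)R_0^2$, and $\lambda$ is polynomial in $L$.

Run the procedure of Theorem 2 with a correct bit string, and record the arithmetic operations that it performs. Replace each intermediate rational number by a numerator and a denominator. Each operation then becomes a bounded number of SLP instructions. Passing to a positive common denominator takes polynomially many more. This proves (a).

A solution of this kind can be verified by PosSLP queries. One tests the denominator, and then $a_i>0$ and $a_ic_i-b_i^2>0$ after clearing denominators. So strict solvability has certificates of the required kind.

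(b) We reduce both feasibility and infeasibility to strict solvability. Write $G(y)=G^0+\sum_jy_jG^j$ for the block-diagonal matrix formed by the $G_i(y)$. By Lemma 4 there is $R_1=2^{2^{\mathrm{poly}(L)}}$ such that (15), if feasible, has a solution with $|y_j|<R_1$ for all $j$.

Consider the following strict system in numbers $\omega_j$ and a matrix $Z$ with the same block pattern as $G$:

$$Z\succ0,\qquad -\omega_j<\langle Z,G^j\rangle<\omega_j,\qquad \langle Z,G^0\rangle+R_1\sum_j\omega_j<-1. \tag{18}$$

A solution of (18) gives $\langle Z,G(y)\rangle<-1$ on the box $|y_j|\le R_1$. In that case (15) is infeasible.

Conversely, suppose that (15) is infeasible. The image of the box under $G$ is compact, convex and disjoint from the semidefinite cone. Separation gives $Z\succeq0$ with

$$\langle Z,G^0\rangle+R_1\sum_j|\langle Z,G^j\rangle|<0 .$$

Adding a small multiple of $I$ to $Z$ and rescaling yields a solution of (18). So (18) is solvable exactly when (15) is infeasible.

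By Lemma 4 there is $R_2=2^{2^{\mathrm{poly}(L)}}$ such that (18), if solvable, has a solution with $\operatorname{Tr}Z\le R_2$. Now consider

$$R_2\,G(y)+I\succ0,\qquad -R_1<y_j<R_1. \tag{19}$$

If (15) is feasible, then (19) is solvable. If (15) is infeasible, the matrix $Z$ just chosen satisfies

$$\langle Z,R_2G(y)+I\rangle<-R_2+\operatorname{Tr}Z\le0$$

on the box, so (19) is not solvable.

Both (18) and (19) are strict systems with blocks of order two. Their coefficients have SLPs that can be written down in polynomial time. Part (a) therefore supplies the certificates. □

For any feasible system (15) with integer data, part (a) also applies to $2^{2^j}G(y)+I\succ0$. Hence a point with constraint violation below $2^{-2^j}$ has an SLP of length polynomial in $L$ and $j$. This bound contains no constant that depends on the instance.

The PosSLP oracle in Theorem 3 is unavoidable in the following sense.

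**Corollary 1** The following statements are equivalent:

(1) $\mathrm{SOCF}\in\mathrm{NP}$.

(2) $\mathrm{SOCF}\in\mathrm{coNP}$.

(3) $\mathrm{PosSLP}\in\mathrm{NP}$.

**Proof** We first reduce PosSLP to SOCF. The argument follows Tarasov and Vyalyi [11]; we include it to show that blocks of order two suffice.

Represent each value of a given SLP as a difference $u-v$ of nonnegative numbers built from $0$ and $1$ by addition, halving and squaring. This costs a bounded number of operations per instruction, by the identities

$$(u-v)^2=(2u^2+2v^2)-(u+v)^2,\qquad 4\xi\xi'=(\xi+\xi')^2-(\xi-\xi')^2 .$$

Give each step of the new program a variable $y_j$. According to the type of the step, impose $y_j\ge0$, $y_j\ge1$, $y_j\ge y_i+y_k$, $2y_j\ge y_i$ or $y_j\ge y_i^2$. These constraints form a system $G(y)\succeq0$ of type (15). It has a strict solution, obtained by choosing the variables successively large enough.

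By induction, each feasible $y_j$ is at least the true value of step $j$. So the vector of true values is the unique minimizer of $\sum_jy_j$. By strong duality under Slater's condition, it is the only $y$ for which some $Z$ satisfies

$$G(y)\succeq0,\qquad Z\succeq0,\qquad \langle Z,G^j\rangle=1\ \text{ for all }j\ge1,\qquad \langle Z,G^0\rangle+\sum_jy_j=0 .$$

Append the inequality $u-v\ge1$ for the output. The resulting system has type (15), and it is feasible exactly when the output is positive.

Since an integer $\xi$ satisfies $\xi\le0$ exactly when $1-\xi>0$, PosSLP is equivalent to its complement. Each of (1), (2) and (3) therefore implies $\mathrm{PosSLP}\in\mathrm{NP}\cap\mathrm{coNP}$. In that case $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$, because the oracle answers can be guessed together with their certificates. Theorem 3 then gives all three statements. □

**Corollary 2** Deciding the feasibility of (15), with integer coefficients written in binary and some variables restricted to $\{0,1\}$, is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete under polynomial-time many-one reductions.

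**Proof** For membership, guess the binary variables and apply Theorem 3.

For hardness, take a nondeterministic polynomial-time machine with a PosSLP oracle, and let it guess the oracle answers as well. Each guessed answer asserts that the output of some SLP is positive. By the reduction in Corollary 1, all answers are correct exactly when one system of type (15) is feasible. This system is computed in polynomial time from the input and the guesses. Pad it so that its dimensions and coefficient lengths depend only on the input length.

By the Cook–Levin construction, linear inequalities in $0$–$1$ variables can express that the computation accepts and that specified variables are the bits of those coefficients. Here each coefficient is written as a difference of two nonnegative binary integers.

It remains to express products $z=\beta y_j$ of a binary variable and a real variable. With new variables $u,u'$, use

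$$\begin{pmatrix}\beta&z\\ z&u\end{pmatrix}\succeq0,\qquad \begin{pmatrix}1-\beta&z-y_j\\ z-y_j&u'\end{pmatrix}\succeq0 .$$

For $\beta=0$ these blocks can be satisfied exactly when $z=0$, and for $\beta=1$ exactly when $z=y_j$. The combined system has polynomial size and is feasible exactly when the machine accepts. □

## 4 Conclusion

Under Assumption 1, the stabilized Newton's method reaches doubly exponential accuracy in polynomially many steps, starting from $K=0$ and without nondegeneracy. For blocks of order two, the assumption can be arranged with polynomially many bits. This places exact second-order cone feasibility in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$ and determines the complexity of its mixed-binary version.

Two limitations remain. The bits in Theorem 2 are shown to exist but are not computed, so no deterministic polynomial algorithm is claimed. For blocks of order three or more, Theorem 1 still applies, but $A^*$ and $B^*$ need not be diagonal and we have no short description of the scaling. Theorem 3 is not proved for such blocks.
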